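# Sharp Exponents for Confirmatory Change Point Detection in Restarted Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Confirmatory Bayesian Online Change Point Detection lets a look-ahead test overwrite the hazard of a Gaussian Process (GP) forecaster. We determine how much any such test can achieve when change points occur independently with small probability $h$ and the segments are independent with one known stationary kernel $K$. We assume that $K$ is not white, has a spectral density bounded above and away from zero, and satisfies $\sum_k kK(k)^2<\infty$. Let $\rho$ be the maximal correlation between past and future. At any fixed precision, the largest fraction of change points that can be confirmed is $h^{1/\rho-1+o(1)}$. The best causal gain in log likelihood per step, over the GP that ignores changes, is $h^{o(1)}(h^{1/\rho}+\omega(h)^2)$ for an explicit $\omega$. The same rate bounds how far unlimited look-ahead can reduce the squared distance to the oracle's predictive mean. In contrast, on data with no change point, look-ahead hazards of mean $h$ can inflate the reported log likelihood by $h^{1/(1+\rho)+o(1)}$ per step, and by no more.

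## 1 Introduction

A forecaster of sequential data must decide when to stop trusting its past. *Change point detection* makes this decision by locating the positions, called *change points* (CPs), where the series breaks.

Bayesian methods average over the possible breaks. Bayesian Online Change Point Detection (BOCPD) tracks the posterior of the time since the last CP [Adams and MacKay, 2007], and Saatçi et al. [2010] combined it with GP segments. Its prior is specified by a *hazard*, the probability of a CP at each step.

Test-based methods control error probabilities instead. Optimal rates are known for a change in the mean of a GP [Keshavarz et al., 2015] and for multiple mean changes in independent noise [Verzelen et al., 2020]. Kaddouri and Ndaoud [2026] give sharp recovery rates for rare switches between two Gaussian states. In these problems the segments have different laws, so longer segments give more evidence.

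Han, Lee, Tong and Choi [2019] joined the two approaches. Their Confirmatory BOCPD (CBOCPD) tests for a covariance break in a window around the present, and raises or lowers the hazard accordingly. They give sufficient conditions under which this reduces the prediction error, and they report gains in log likelihood. They leave open what the best test could achieve.

In this paper, we answer that question for the model under which BOCPD with a fixed kernel is exact. Each CP restarts the same GP independently of its past, so it leaves only a bounded amount of evidence on average. Under Assumption 1 below, with $\Psi(h)=h^{1/\rho}+\omega(h)^2$, we obtain the following rates as $h\to0$.

| Quantity | Optimal value |
|---|---|
| Fraction of CPs confirmed at fixed precision | $h^{1/\rho-1+o(1)}$ |
| Log likelihood gain per step, causal forecaster | $h^{o(1)}\Psi(h)$ |
| The same, oracle that knows the CPs | $\asymp h$ |
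| Reported gain on data without CPs, look-ahead hazards of mean $h$ | $h^{1/(1+\rho)+o(1)}$ |
| The same, hazards in $\{0,1\}$ | $(\rho+o(1))\,h\log(1/h)$ |

We also bound the prediction error studied by Han et al., averaged over changes and non-changes. For exponentially decaying kernels, such as their noisy Radial Basis Function (RBF) kernel, never declaring a change is asymptotically optimal in that criterion.

## 2 Background

### 2.1 GP Models and Assumptions

Let $K(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$ be the kernel of a centered stationary GP on $\mathbb Z$, including observation noise.

**Assumption 1.** We have $0<f_-\le f\le f_+<\infty$ and $\sum_{k\ge1}kK(k)^2<\infty$, and $K(k_0)\ne0$ for some $k_0\ge1$.

This holds for RBF and Matérn kernels with white noise added, and we assume it throughout. Put $\kappa=f_+/f_-$.

We observe $X=X_{1:n}$. A CP at $t$ separates $X_t$ from $X_{t+1}$. Given a set $\pi$ of CPs, the segments are independent and each has kernel $K$. We write $P_\pi$, $p_\pi$ and $\Sigma_\pi$ for the law, density and covariance of $X$, and $P_0$, $p_0$ and $\Sigma$ when $\pi=\emptyset$. A single CP is the structural break of Han et al. with $K'=K$ and $K''=0$.

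Under $P_h$, the indicators $c_t=\mathbb I(t\in\pi)$ are independent Bernoulli$(h)$ variables, with $h\le1/2$. A plain $\mathbb E$ or $\mathbb P$ refers to this model.

**Definition 1.** Let $\rho$ be the supremum of the correlation, for the stationary GP, between a linear combination of $(X_i)_{i\le0}$ and one of $(X_i)_{i>0}$. Let
$$\omega(h)^2=\sum_{k\ge1}K(k)^2\min(1,hk)^2,\qquad \Psi(h)=h^{1/\rho}+\omega(h)^2 .$$

The constant $\rho$ is classical in prediction theory [Helson and Szegő, 1960; Jewell and Bloomfield, 1983]. Assumption 1 gives $0<\rho\le1-1/\kappa$ and $ch^2\le\omega(h)^2\le Ch$.

Constants $c,C$ may depend on $K$ and on fixed auxiliary parameters, but never on $h$, $n$ or time indices. We write $A_n(h)=h^{o(1)}B(h)$ if, for every $\epsilon>0$ and all small $h$,
$$h^\epsilon B(h)\le\liminf_nA_n(h)\le\limsup_nA_n(h)\le h^{-\epsilon}B(h).$$

### 2.2 Optimal Detection of Sparse Mixtures

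The closest earlier results concern sparse mixtures [Ingster, 1997; Donoho and Jin, 2004]. Suppose that a fraction $n^{-\beta}$ of $n$ independent standard normal observations has variance $\sigma^2>1$ instead. The detection boundary is then $\beta=\max\{1/2,1-\sigma^{-2}\}$ [Cai et al., 2011; Arias-Castro and Huang, 2018]. Cai and Wu [2014] and Kotekal [2021] treat general independent mixtures, and Hall and Jin [2010] treat sparse means in correlated noise.

A restart multiplies the variance of one linear statistic by $1/(1-\rho)$, which suggests the boundary $\max\{1/2,\rho\}$. Those results do not apply here, because a restart alters covariances at every lag and different restarts interact. Corollary 4.1 shows that the suggested boundary is correct for rapidly decaying kernels and can fail for slowly decaying ones.

## 3 Confirmation of Covariance Breaks

This section finds the fraction of CPs that a test can confirm. Proofs for Sections 3 and 4 are in Appendix A.

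### 3.1 Motivational Example

Take $K(k)=\rho^{|k|}$. The difference $X_t-X_{t+1}$ has variance $2(1-\rho)$ within a segment and $2$ across a CP. To overcome prior odds $h$, its likelihood ratio must exceed $1/h$. At a true CP this has probability about $h^{1/\rho-1}$. We show that the same exponent governs every kernel in Assumption 1.

### 3.2 Likelihood Ratio of a Break

For an interval $I=[a,b]$ with $a\le t<b$, let
$$L_t^I=\frac{p_0(X_{a:t})\,p_0(X_{t+1:b})}{p_0(X_{a:b})}.$$
Han et al. maximize $2\log L_t^I$ over $t$.

**Lemma 3.1.**

(a) For $1\le p<1/\rho$, we have $\sup_{I,t}E_0(L_t^I)^p<\infty$.

(b) For every $\lambda>0$ and all sufficiently large $R$, the following holds for all $I$ and $t$. With $J=I\cap[t-R+1,t+R]$,
$$E\exp\big(\lambda|\log L_t^I-\log L_t^J|\big)\le3,$$
whether $I$ contains no CP or a single CP at $t$.

To handle many CPs, we reveal all but one of them, in the manner of genie-aided bounds [Forney, 1972]. Let $I_t$ be the segment containing $t$ and $t+1$ once $t$ is removed from $\pi$. Then
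$$q_t:=\mathbb P\big(c_t=1\mid X,(c_s)_{s\ne t}\big)=\frac{hL_t^{I_t}}{1-h+hL_t^{I_t}}\qquad(t<n),$$
and $q_n=h$.

**Lemma 3.2.** For $1\le p<1/\rho$, we have $\mathbb Eq_t^p\le Ch^p$. For every $\epsilon>0$ there is $R_1$ such that $\mathbb E\,q_sq_t\le Ch^{2-\epsilon}$ whenever $|s-t|\ge R_1$.

Thus each $q_t$ has a heavy tail, but distant ones are rarely large together. Since $q_t\le1$, the first bound also gives
$$\mathbb Eq_t^2\le Ch^{\min(2,1/\rho)-\epsilon}\le Ch^{-\epsilon}\Psi(h).\tag{1}$$

### 3.3 Tests for Rare Breaks

A *confirmation rule* is a set $\hat\pi\subset\{1,\dots,n-1\}$ computed from all of $X$, possibly with randomization. It has *precision* at least $\gamma$ if $\mathbb E|\hat\pi\cap\pi|\ge\gamma\,\mathbb E|\hat\pi|$. Its *recall* is $\mathbb E|\hat\pi\cap\pi|/(h(n-1))$.

**Theorem 3.1.** Fix $\gamma\in(0,1)$. The largest recall among rules with precision at least $\gamma$ is $h^{1/\rho-1+o(1)}$. For each $\epsilon>0$, a rule that inspects a window of fixed length has precision tending to one and, for small $h$ and large $n$, recall at least $h^{1/\rho-1+\epsilon}$.

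Almost all CPs therefore escape confirmation. A window that grows with $1/h$ or $n$ cannot improve the exponent.

## 4 Limits of Confirmatory BOCPD

### 4.1 BOCPD with a Hazard Rule

The run length $r_u$ equals $k<u$ if the last CP up to time $u$ is at $u-k$. It equals $u$ if there is none. Given $r_u=k$ and $X_{1:u}$, we have $X_{u+1}\sim N(\mu_k,v_k)$, where $\mu_k$ is the GP prediction from the last $k$ observations. The *plain GP* always predicts with $N(\mu_u,v_u)$. Put
$$\Delta_k=\mu_k-\mu_u,\qquad g_k^2=v_k-v_\infty,\qquad v_\infty=\lim_kv_k.$$

A *hazard rule* is a sequence of functions $H_t(X)\in[0,1]$. The BOCPD recursion run with these hazards reports one-step predictive densities whose product telescopes to
$$\hat p_H(X)=\sum_\pi p_\pi(X)\prod_{t\in\pi}H_t\prod_{t\notin\pi}(1-H_t),\tag{2}$$
where $t$ ranges over $1,\dots,n-1$. BOCPD takes $H_t=h$, and then (2) is the density of $P_h$. CBOCPD computes $H_t$ from $X_{t-m:t+m}$.

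### 4.2 Non-stationary Case

Here the data follow $P_h$. The next lemma is our main estimate.

**Lemma 4.1.** For every $\epsilon>0$ there is $j>2$ with the following property. Let $u\le n$ and $w_k=\mathbb P(r_u=k\mid X_{1:n})$. Let $Y_0,\dots,Y_{u-1}$ be functions of $X_{1:n}$ with $E_\pi|Y_k|^j\le(Ag_k)^j$ for every $\pi$. Then
$$\mathbb E\Big(\sum_{k<u}w_k|Y_k|\Big)^2\le CA^2h^{-\epsilon}\Psi(h).$$

The expected gain of BOCPD over the plain GP, in log likelihood per step, is $D_n(h)=n^{-1}\mathrm{KL}(P_h\|P_0)$. By Gibbs' inequality, no causal forecaster gains more.

**Theorem 4.1.** We have $D_n(h)=h^{o(1)}\Psi(h)$, and $D_n(h)\le Ch^{-\epsilon}\Psi(h)$ for all $n$. As $n\to\infty$, an oracle that knows $\pi$ gains $\asymp h$ per step, and the best single Gaussian law gains $\asymp\omega(h)^2$.

For the noisy RBF kernel, $\omega(h)\asymp h$. The gain of BOCPD then has a better exponent than that of the best Gaussian law exactly when $\rho>1/2$.

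**Corollary 4.1.** Let $n\to\infty$ and $h\to0$, and fix $\eta>0$. If $n\Psi(h)\le h^\eta$, the total variation distance between $P_h$ and $P_0$ tends to zero. If $n\Psi(h)\ge h^{-\eta}$, some test has both errors tending to zero. In particular, if $h=n^{-\beta}$ and $|K(k)|\asymp k^{-\alpha}$ with $\alpha>1$, the detection boundary is
$$\beta^*=\max\Big\{\frac12,\ \rho,\ \frac1{2\alpha-1}\Big\}.$$
For exponentially decaying kernels it is $\max\{1/2,\rho\}$.

All three terms can dominate. For the third, take white noise plus a small multiple of $(1+k^2)^{-\alpha/2}$ with $1<\alpha<3/2$.

Theorems 4.1 and 4.2 of Han et al. measure the distance to the oracle mean $m=\mu_{r_u}$, separately at changes and non-changes. We average over both cases.

**Theorem 4.2.** Let $k_0\le u\le n$, and let $\hat m$ be any function of $X_{1:n}$.

(a) We have $\mathbb E(m-\mu_u)^2\asymp h$ and, for every $\epsilon>0$,
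$$\mathbb E(m-\hat m)^2\ge\mathbb E(m-\mu_u)^2-Ch^{-\epsilon}\Psi(h).$$

(b) If $K$ decays exponentially, then as $h\to0$, uniformly in $\hat m$, $u$ and $n$,
$$\mathbb E|m-\hat m|\ge(1-o(1))\,\mathbb E|m-\mu_u|.$$

BOCPD outputs $\mathbb E[m\mid X_{1:u}]$, so its squared error is at most that of $\mu_u$. If $\sum_kk^{1+\eta}K(k)^2<\infty$ for some $\eta>0$, then $\Psi(h)=O(h^{1+\eta'})$ for some $\eta'>0$. In that case no confirmation scheme removes more than a vanishing fraction of BOCPD's squared error.

### 4.3 Stationary Case

Now the data follow $P_0$, so the plain GP is the true model. The reported gain of a hazard rule is
$$G_n(H)=n^{-1}E_0\log\big(\hat p_H(X)/p_0(X)\big).$$
If each $H_t$ depends only on $X_{1:t}$, then $\hat p_H$ is a probability density and $G_n(H)\le0$. Look-ahead removes this constraint.

**Theorem 4.3.** Among hazard rules with $n^{-1}\sum_tE_0H_t\le h$,
$$\sup_HG_n(H)=h^{1/(1+\rho)+o(1)}.$$
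If we also require $H_t\in\{0,1\}$, the lower and upper limits of the supremum as $n\to\infty$ are both $(\rho+o(1))h\log(1/h)$. Both rates are approached arbitrarily closely by thresholding $L_t^J$ on windows $J$ of fixed length.

Both spurious gains exceed the order $h$ that an oracle earns from real CPs of the same frequency. A gain in reported log likelihood is therefore not, by itself, evidence that a look-ahead method has found changes. The theorem does not determine the cause of the gains in any particular experiment.

## 5 Conclusion

For rare restarts of a GP satisfying Assumption 1, the quantities $\rho$ and $\omega$ determine the exponents of confirmation, causal prediction and look-ahead inflation. We have not determined the factors hidden in $h^{o(1)}$. Our results also do not cover CPs at which the kernel itself changes.

## A Proofs for Sections 3 and 4

Every $\Sigma_\pi$ has its spectrum in $[f_-,f_+]$. Hence the variance of a linear statistic under $P_\pi$ is within a factor $\kappa$ of its variance under $P_0$. In particular,
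$$\operatorname{Var}_\pi\Delta_k\le\kappa(v_k-v_u)\le\kappa g_k^2.\tag{3}$$
Also, the KL divergence between centered Gaussians whose covariances have such spectra is comparable to the squared Frobenius distance between the covariances.

**Theorem A.1** (Chen, Dafnis and Paouris [2015], Theorem 1(i)). Let $Z_1,\dots,Z_N$ be jointly centered Gaussian vectors with covariance $T=(T_{ij})$. If $T\le p\operatorname{diag}(T_{11},\dots,T_{NN})$, then for nonnegative measurable $F_i$,
$$E\prod_iF_i(Z_i)\le\prod_i\big(EF_i(Z_i)^p\big)^{1/p}.$$

**Lemma A.1.** We have $g_k\le C\omega(1/(k+1))$. Consequently $\sum_kg_k^2<\infty$ and, with $M=\lfloor1/h\rfloor$,
$$g_M\le C\omega(h),\qquad h\sum_{k<M}g_k\le C\omega(h)\log(1/h).$$
If $K$ decays exponentially, so does $g_k$.

*Proof.* We truncate the infinite predictor, as in Baxter [1962]. Let $U$ be the analytic part of $\log f$, with half its constant term, so that $\operatorname{Re}U=\frac12\log f$. Write $e^{-U}=\sum_{j\ge0}a_je^{ij\lambda}$. By the Szegő–Kolmogorov theorem, $\sum_ja_jX_{-j}$ is the normalized innovation and $v_\infty=a_0^{-2}$. Dropping the terms $j>k$ gives
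$$g_k^2\le v_\infty f_+\sum_{j>k}a_j^2 .$$

For a periodic function $F$, let $\Omega_F(\delta)^2=\sum_j|\hat F(j)|^2\min(1,\delta|j|)^2$. By Parseval's identity, this is comparable to $\delta^{-1}\int_0^\delta\|F(\cdot+s)-F\|_2^2\,ds$. Composing with a Lipschitz map therefore multiplies $\Omega_F$ by at most a constant. The logarithm is Lipschitz on $[f_-,f_+]$, and $e^{-z}$ is Lipschitz on vertical strips. Thus
$$\Omega_{e^{-U}}\le C\Omega_U\le C\Omega_{\log f}\le C\omega .$$
Taking $\delta=1/(k+1)$ proves the first claim.

The consequences follow from $\sum_{k\ge1}\min(1,j/k)^2\le2j$, from the monotonicity of $\omega$, and from $\omega(bh)\le b\,\omega(h)$ for $b\ge1$. If $K$ decays exponentially, then $\log f$, $U$ and $e^{-U}$ are analytic in a strip, so $a_j$ decays exponentially. ∎

**Proof of Lemma 3.1.** (a) Let $\rho_i\le\rho$ be the canonical correlations between $X_{a:t}$ and $X_{t+1:b}$. They satisfy $\sum_i\rho_i^2\le f_-^{-2}\sum_kkK(k)^2$. Take the normalized difference and sum of each canonical pair. Under $P_0$ these are independent standard normals $\xi_i,\xi_i'$, and
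$$\log L_t^I=\frac12\sum_i\Big[\log(1-\rho_i^2)+\rho_i(\xi_i^2-\xi_i'^2)\Big].\tag{4}$$
Hence $E_0(L_t^I)^p=\prod_i(1-\rho_i^2)^{p/2}(1-p^2\rho_i^2)^{-1/2}$, which is uniformly bounded when $p\rho<1$.

(b) Take $t=0$, and allow $I$ to have infinite endpoints. Let $\Sigma_I$ and $\Sigma_I'$ be the covariances on $I$ without and with the CP. Extend their inverses by zero to $\ell^2(\mathbb Z)$. The operator $\Gamma=\Sigma_{\mathbb Z}-\Sigma'_{\mathbb Z}$ is Hilbert–Schmidt, and
$$A_I:=\Sigma_I^{-1}-\Sigma_I'^{-1}=-\Sigma_I^{-1}\,\Gamma\,\Sigma_I'^{-1}.$$
Since the covariances are uniformly bounded above and below, both inverses are bounded and strongly continuous in the endpoints of $I$. So $I\mapsto A_I$ is continuous in Hilbert–Schmidt norm. The set of extended endpoints is compact, and uniform continuity gives $\sup_I\|A_I-A_J\|_F\to0$ as $R\to\infty$.

Let $Z=\log L_0^I-\log L_0^J$. Under either law, $Z-EZ=\sum_i\lambda_i(\xi_i^2-1)$ for independent standard normals $\xi_i$, where $\sum_i\lambda_i^2\le f_+^2\|A_I-A_J\|_F^2$. Thus $Ee^{s(Z-EZ)}\to1$ uniformly in $I$, for each real $s$.

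Since $L_0^J$ is the likelihood ratio of a subvector, $Ee^Z=1$ without the CP and $Ee^{-Z}=1$ with it. In both cases this forces $EZ\to0$. Hence $Ee^{\lambda Z}+Ee^{-\lambda Z}\to2$. ∎

**Proof of Lemma 3.2.** Both claims are immediate if an index equals $n$. Otherwise, condition on the other CPs and write $L=L_t^{I_t}$. Since $q_t\le2hL$,
$$\mathbb Eq_t^p=\mathbb E[c_tq_t^{p-1}]=h\,\mathbb E\,E_0[Lq_t^{p-1}]\le h(2h)^{p-1}\sup_IE_0(L_t^I)^p .$$

For the second claim, fix $\delta>0$. Choose $R$ by Lemma 3.1(b) with $\lambda=2(1+\delta)/\delta$. Define $\tilde q_t$ like $q_t$, with $I_t$ replaced by its intersection with the window $[t-R+1,t+R]$. Then $\mathbb E\tilde q_t=h$, and $\tilde q_t$ depends only on the data and CPs in that window. Also $q_t\le e^{|Z_t|}\tilde q_t$, where $Z_t$ is the difference of the two log likelihood ratios. Hölder's inequality and $\tilde q\le1$ give
$$\mathbb E\,q_sq_t\le C(\mathbb E\,\tilde q_s\tilde q_t)^{1/(1+\delta)}.$$

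Since $K(k)\to0$, there is $R_1$ such that, for $|s-t|\ge R_1$, the two windows are disjoint and their cross-covariance has norm at most $\delta f_-$ under every $P_\pi$. Theorem A.1 with $p=1+\delta$ yields
$$E_\pi\tilde q_s\tilde q_t\le(E_\pi\tilde q_s\cdot E_\pi\tilde q_t)^{1/(1+\delta)}.$$
The two factors depend on disjoint sets of indicators, so they are independent. Jensen's inequality gives $\mathbb E\,\tilde q_s\tilde q_t\le h^{2/(1+\delta)}$. Now take $\delta$ small. ∎

**Proof of Theorem 3.1.** *Upper bound.* Let $T=\mathbb E|\hat\pi\cap\pi|$ and $1<p<1/\rho$. By Hölder's inequality and Lemma 3.2,
$$T=\sum_{t<n}\mathbb E[q_t\,\mathbb I(t\in\hat\pi)]\le Ch(n-1)^{1/p}(T/\gamma)^{1-1/p}.$$
So the recall is at most $C(h/\gamma)^{p-1}$. Let $p\uparrow1/\rho$.

*Lower bound.* We first find a pattern that favors a CP at $0$ over every other explanation. Work in the closed linear span of the stationary GP, and let $\Pi_I$ project onto the span of $(X_i)_{i\in I}$. For a unit vector $v$, put
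$$Q_s(v)=1-\|\Pi_{\le s}v\|^2-\|\Pi_{>s}v\|^2 .$$

The space is the direct sum of past and future, and their cross-covariance is Hilbert–Schmidt. If $(U_i,V_i)$ are the canonical pairs, the operator $1-\Pi_{\le0}-\Pi_{>0}$ has eigenvalue $\pm\rho_i$ on $U_i\mp V_i$ and vanishes on the orthogonal complement of these vectors. It is therefore compact, with largest eigenvalue $\rho$ and a finite-dimensional top eigenspace $\mathcal E$.

The powers of the shift $S$ tend weakly to zero, so $S^s\mathcal E\ne\mathcal E$ for $s\ne0$. Choose a unit vector $v\in\mathcal E$ outside the countably many proper subspaces $\mathcal E\cap S^s\mathcal E$. Then $Q_0(v)=\rho$ and $Q_s(v)<\rho$ for $s\neq0$. By compactness, $Q_s(v)\to0$ as $|s|\to\infty$. So for some $\eta\in(0,\rho)$,
$$\sup_{s\ne0}Q_s(v)<\rho-\eta .$$

Fix $\theta<\rho$ with $(\rho-\theta)/\theta<\eta$. Replace $v$ by a nearby finite linear combination of unit norm, keeping the last inequality and $Q_0(v)>\theta$.

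For a finite interval $W$ containing the support of $v$ and a set $\pi$ of CPs inside $W$, let
$$Q_\pi=1-\sum_I\|\Pi_Iv\|^2,$$
where $I$ runs over the segments of $W$. If $s$ does not split the support of $v$, then $Q_{\{s\}}\le0$. For the finitely many other $s$, $Q_{\{s\}}\to Q_s(v)$ as $W\uparrow\mathbb Z$. Fix $W$ so large that $Q_{\{0\}}>\theta$ and $Q_{\{s\}}<\rho-\eta$ for all $s\ne0$.

By the same eigenvalue description within a segment, adding a CP increases $Q_\pi$ by at most $\rho$. So $Q_\pi<|\pi|\rho-\eta$ whenever $\pi$ contains some $s\ne0$. Use this when $|\pi|\le1/\theta$, and use $Q_\pi\le1$ otherwise. We obtain
$$Q_\pi<\theta|\pi|\qquad\text{for all }\pi\notin\{\emptyset,\{0\}\}.$$

Let $x_i=\langle v,X_i\rangle$ for $i\in W$, so that $x^\top\Sigma_\pi^{-1}x=1-Q_\pi$. Let $B$ be the unit ball centered at $ax$, where $a^2=2\log(1/h)/\theta$. For $y\in B$ we have $y^\top\Sigma_\pi^{-1}y=a^2(1-Q_\pi)+O(a)$. Hence
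$$\mathbb P(X_W\in B,\ \text{the CPs inside }W\text{ are }\pi)=h^{|\pi|+(1-Q_\pi)/\theta+o(1)}.$$
The exponent is below $1/\theta$ for $\pi=\{0\}$, and at least $1/\theta$ for every other $\pi$.

Confirm $t$ when $X_{t+W}\in B$. The precision tends to one, and the recall is at least $h^{1/\theta-1}$ for small $h$ and large $n$. Let $\theta\uparrow\rho$. ∎

**Proof of Lemma 4.1.** Split the sum at $M=\lfloor1/h\rfloor$. Since $\sum_kw_k\le1$ and $g_k$ is nonincreasing,
$$\mathbb E\Big(\sum_{M\le k<u}w_k|Y_k|\Big)^2\le\sum_{M\le k<u}\mathbb E[\mathbb I(r_u=k)Y_k^2]\le A^2g_M^2 .$$

For $k<u$ we have $w_k\le\mathbb E[q_{u-k}\mid X]$. Apply conditional Jensen, then Hölder's inequality and $q\le1$. With indices below $\min(M,u)$,
$$\mathbb E\Big(\sum_kw_k|Y_k|\Big)^2\le\mathbb E\Big(\sum_kq_{u-k}|Y_k|\Big)^2\le A^2\sum_{k,l}g_kg_l\,(\mathbb E\,q_{u-k}q_{u-l})^{1-2/j}.$$
Use Lemma 3.2 when $|k-l|\ge R_1$, and Cauchy–Schwarz with (1) otherwise, both with $\epsilon/4$ in place of $\epsilon$. For $j\ge16/\epsilon$, the right side is at most
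$$CA^2h^{-\epsilon/2}\Big[\Big(h\sum_{k<M}g_k\Big)^2+h^{\min(2,1/\rho)}\sum_kg_k^2\Big].$$
Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.1.** *Upper bound.* We bound each term in the chain rule for KL divergence. Fix $u<n$ and let $w_k=\mathbb P(r_u=k\mid X_{1:u})$. Let $\ell_k$ be the density ratio of $N(\mu_k,v_k)$ to $N(\mu_u,v_u)$ at $X_{u+1}$, and put $\Lambda=\sum_{k\le u}w_k\ell_k$.

Let $\tilde P$ draw $X_{1:u}$ from $P_h$ and then $X_{u+1}$ from $N(\mu_u,v_u)$. On $X_{1:u+1}$ we have $dP_h=\Lambda\,d\tilde P$, and the term to be bounded is $\tilde E\phi(\Lambda)$, where $\phi(x)=x\log x-x+1$.

We truncate as in Wong and Shen [1995]. For $B\ge e$,
$$\phi(x)\le6\log B\,\frac{(x-1)^2}{x+1}+x\log x\;\mathbb I(x>B).$$
To check this, use $\phi(x)\le(x-1)^2$ for $x\le2$, and $(x-1)^2/(x+1)\ge x/6$ for $x\ge2$.

Since $v_k\ge v_u$, we have $\log\Lambda\le\zeta^2/2$, where $\zeta=(X_{u+1}-\mu_u)/\sqrt{v_u}$. Under each $P_\pi$, $\zeta$ is Gaussian with variance at most $\kappa$. With $B=h^{-4\kappa}$, the truncated part contributes
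$$\mathbb E[\log\Lambda;\ \Lambda>B]\le CB^{-1/(2\kappa)}=Ch^2 .$$

For a constant $R$ chosen below, and with all indices below $u$, write
$$\Lambda-1=\sum_{k<R}w_k\ell_k-\sum_{k<R}w_k+\sum_{k\ge R}w_k(\ell_k-1).$$
Put $w_k'=w_k\ell_k/\Lambda=\mathbb P(r_u=k\mid X_{1:u+1})$ and $\chi_k^2=\tilde E[(\ell_k-1)^2\mid X_{1:u}]$. Change measure in the first sum, and apply Minkowski's inequality conditionally in the third. This gives
$$\frac13\tilde E\frac{(\Lambda-1)^2}{\Lambda+1}\le\mathbb E\Big(\sum_{k<R}w_k'\Big)^2+\mathbb E\Big(\sum_{k<R}w_k\Big)^2+\mathbb E\Big(\sum_{k\ge R}w_k\chi_k\Big)^2 .$$
The first two terms are at most $Ch^{-\epsilon}\Psi(h)$, by (1) for sample sizes $u+1$ and $u$.

For the third, let $\delta_k=(v_k-v_u)/v_u\le g_k^2/f_-$. When $\delta_k\le1/2$, a Gaussian integral gives
$$1+\chi_k^2=(1-\delta_k^2)^{-1/2}\exp\frac{\Delta_k^2}{2v_u-v_k}\le e^{y_k},\qquad y_k=\delta_k^2+\frac{2\Delta_k^2}{f_-}.$$
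So $\chi_k^2\le y_ke^{y_k}$. Take $j$ from Lemma 4.1. By (3) and $g_k\to0$, we can choose $R$ so that $E_\pi\chi_k^j\le(Cg_k)^j$ for all $k\ge R$ and all $\pi$. Lemma 4.1, with $Y_k=\chi_k\mathbb I(k\ge R)$, bounds the third term by $Ch^{-\epsilon}\Psi(h)$. The factor $\log B$ is absorbed by changing $\epsilon$.

*Oracle and Gaussian gains.* The oracle's total gain is $\mathbb E\,\mathrm{KL}(P_\pi\|P_0)$. This is comparable to
$$\mathbb E\|\Sigma_\pi-\Sigma\|_F^2=2\sum_{k<n}(n-k)K(k)^2\big(1-(1-h)^k\big),$$
which is of order $nh$.

The covariance $\Sigma_h$ of $P_h$ has entries $K(i-j)(1-h)^{|i-j|}$. The expected log density of a Gaussian law depends only on the first two moments of the data. So the best Gaussian law is $N(0,\Sigma_h)$, and its total gain is $\mathrm{KL}(N(0,\Sigma_h)\|P_0)\asymp\|\Sigma-\Sigma_h\|_F^2$. Since $1-(1-h)^k\asymp\min(1,hk)$ and $n\sum_{k>n/2}K(k)^2\le C$,
$$cn\,\omega(h)^2-C\le\|\Sigma-\Sigma_h\|_F^2\le2n\,\omega(h)^2.\tag{5}$$
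In particular, $\liminf_nD_n(h)\ge c\,\omega(h)^2$.

*The term $h^{1/\rho}$.* Let $\rho_R$ be the largest canonical correlation between $X_{-R+1:0}$ and $X_{1:R}$, so that $\rho_R\uparrow\rho$. Fix $R$ with $\rho_R>0$, and split the sample into $N=\lfloor n/2R\rfloor$ blocks of length $2R$.

In block $i$, let $\xi_i$ be the normalized difference of the top canonical pair. Its variance is $1$ under $P_0$, and $1/(1-\rho_R)$ if the block has a single CP at its center. Fix $b>1$, and let $V$ count the blocks with $\xi_i^2>2b\log(1/h)/\rho_R$. The probabilities of this event under $P_0$ and $P_h$ satisfy
$$\varphi_0=h^{b/\rho_R+o(1)},\qquad \varphi_1\ge h^{1+b(1-\rho_R)/\rho_R+o(1)}=h^{b/\rho_R-(b-1)+o(1)}.$$
Hence $\varphi_0=o(\varphi_1)$. Theorem A.1 applies to the blocks with $p=\kappa$, and gives $E_0e^V\le e^{CN\varphi_0}$. By the variational formula for KL divergence,
$$\mathrm{KL}(P_h\|P_0)\ge\mathbb EV-\log E_0e^V\ge N\varphi_1/2$$
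for small $h$. Taking $b$ close to $1$ and $R$ large makes $\varphi_1\ge h^{1/\rho+\epsilon}$. ∎

**Proof of Corollary 4.1.** The first claim follows from Theorem 4.1 and Pinsker's inequality. For the second, at least one of $nh^{1/\rho}$ and $n\omega(h)^2$ is at least $h^{-\eta}/2$.

In the first case, choose $b$ and $R$ above so that $N\varphi_1\to\infty$. Apply Theorem A.1 given $\pi$, then use the independence of the indicators in different blocks and Jensen's inequality. This gives $\mathbb Ee^{-V}\le e^{-cN\varphi_1}$. By Markov's inequality, the test $\mathbb I(V>cN\varphi_1/2)$ has vanishing errors.

In the second case, use $T=X^\top(\Sigma-\Sigma_h)X$. Its means under $P_0$ and $P_h$ differ by $\|\Sigma-\Sigma_h\|_F^2$, which is of order $n\omega(h)^2$ by (5). Under every $P_\pi$, its variance is at most $Cn\omega(h)^2$.

It remains to bound the variance of $E_\pi T$. Flipping $c_t$ affects only those pairs that straddle $t$ and no other CP. The resulting change has $L^2$ norm at most
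$$2\sum_kkK(k)^2\min(1,hk)(1-h)^{(k-1)/2}\le C\omega(h)^2/h .$$
The Efron–Stein inequality gives $\operatorname{Var}(E_\pi T)\le Cn\omega(h)^4/h$. Since $nh\ge cn\omega(h)^2\to\infty$, Chebyshev's inequality yields a test with vanishing errors.

Finally, $|K(k)|\asymp k^{-\alpha}$ gives $\omega(h)^2=h^{\min(2,2\alpha-1)+o(1)}$, and exponential decay gives $\omega(h)\asymp h$. ∎

**Proof of Theorem 4.2.** Write $\Delta=\Delta_{r_u}=m-\mu_u$.

(a) For $k<u$ we have $\mathbb P(r_u=k)\le h$, so (3) gives $\mathbb E\Delta^2\le Ch$. The event $r_u=0$ has probability $h$. On it, $\Delta=-\mu_u$ has variance at least $(v_0-v_{k_0})/\kappa>0$ given $\pi$. Hence both $\mathbb E\Delta^2$ and $\mathbb E|\Delta|$ are at least $ch$.

The best $\hat m$ is $\mathbb E[m\mid X]$. It improves on $\mu_u$ by $\mathbb E(\sum_{k<u}w_k\Delta_k)^2$, where $w_k=\mathbb P(r_u=k\mid X)$. Apply Lemma 4.1 and (3).

(b) Fix $M$. Let $F=\{r_u<\min(M,u)\}$, $W=\mathbb P(F\mid X)$ and $a=\hat m-\mu_u$. Use $|\Delta-a|\ge|\Delta|-|a|$ on $F$, and $|\Delta-a|\ge|a|-|\Delta|$ on $F^c$. When $W\le1/2$, the terms in $|a|$ have nonnegative conditional mean. Therefore
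$$\mathbb E|\Delta-a|\ge\mathbb E|\Delta|-\mathbb E[|\Delta|;\,W>1/2]-2\,\mathbb E[|\Delta|;\,F^c].$$
By (1), $\mathbb P(W>1/2)\le4\mathbb EW^2\le C_Mh^p$ for some $p>1$. All moments of $\Delta$ are bounded, so the second term is $o(h)$ by Hölder's inequality. The third is at most $Ch\sum_{k\ge M}g_k$. Divide by $\mathbb E|\Delta|\ge ch$, let $h\to0$, and then let $M\to\infty$ using Lemma A.1. ∎

**Proof of Theorem 4.3.** For $t\in\pi$, let $z(t)$ be the next element of $\pi\cup\{n\}$. Telescoping gives
$$p_\pi/p_0=\prod_{t\in\pi}L_t^{[1,z(t)]}.\tag{6}$$
Under $P_0$, the process $z\mapsto L_t^{[1,z]}$ is a martingale. We also use the following form of Jensen's inequality: if $E_0e^{\lambda Z}\le A$ with $\lambda>0$, then for every event $F$,
$$E_0[Z;F]\le\lambda^{-1}P_0(F)\log\big(A/P_0(F)\big).\tag{7}$$

*Upper bounds.* Let $L_t^*=\max_zL_t^{[1,z]}$ and $1<p<1/\rho$. Doob's inequality and Lemma 3.1(a) give $E_0(L_t^*)^p\le C$. By (2) and (6),
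$$\hat p_H/p_0\le\prod_t(1-H_t+H_tL_t^*).$$
Put $\theta=p/(1+p)$. From $\log(1+y)\le y^\theta/\theta$ and Hölder's inequality,
$$E_0\log(1+H_tL_t^*)\le\theta^{-1}(E_0H_t)^\theta\big(E_0(L_t^*)^p\big)^{1-\theta}.$$
Averaging over $t$ and using concavity gives $G_n(H)\le Ch^{p/(1+p)}$.

If $H_t\in\{0,1\}$, apply (7) with $Z=\log L_t^*$, $\lambda=p$ and $F=\{H_t=1\}$. Concavity gives $G_n(H)\le p^{-1}h\log(C/h)$. In both bounds, let $p\uparrow1/\rho$.

*Lower bounds.* Fix $\lambda>0$ and take $R$ large, as in Lemma 3.1(b). Use the $N$ blocks from the proof of Theorem 4.1. If block $J$ has center $t$, set $H_t=\nu$ on the event $F_t=\{\log L_t^J>y\}$. Set all other hazards to zero. By (4),
$$\varphi:=P_0(F_t)=e^{-y/\rho_R+o(y)}\qquad(y\to\infty).$$
The mean hazard is at most $\nu\varphi/(2R)$.

For $z\ge t+R$, the process $(L_t^J/L_t^{[1,z]})^{\lambda/2}$ is a submartingale. Let $Z_t=\max_{z\ge t+R}\log(L_t^J/L_t^{[1,z]})$. Doob's $L^2$ inequality and Lemma 3.1(b) give $E_0e^{\lambda Z_t}\le12$.

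Keep only the term of (2) in which $\pi$ is the set of centers where $F_t$ occurs. For this set $z(t)\ge t+R$, so (6) and (7) give
$$G_n(H)\ge\frac Nn\,\varphi\Big[y-\log\frac1\nu-\frac1\lambda\log\frac{12}\varphi\Big].\tag{8}$$

For general hazards, fix $b>1$, then $\lambda>2b/((b-1)\rho)$, and then $R$ large with $\rho_R>\rho/2$. Put $\nu=h^{\rho_R/(1+\rho_R)}$ and $y=b\log(1/\nu)$. Then $\varphi=h^{b/(1+\rho_R)+o(1)}$, and $\nu\varphi\le h$ for small $h$. The bracket in (8) equals
$$\Big(b-1-\frac b{\lambda\rho_R}+o(1)\Big)\log\frac1\nu,$$
which tends to infinity. Taking $b$ close to $1$ and $R$ large gives the exponent $1/(1+\rho)$.

For hazards in $\{0,1\}$, take $\nu=1$ and choose $y$ so that $\varphi=2Rh$. Then $y=(\rho_R+o(1))\log(1/h)$, and (8) gives
$$\liminf_nG_n(H)\ge\big(\rho_R-\lambda^{-1}-o(1)\big)\,h\log(1/h).$$
Taking $\lambda$ and then $R$ large completes the proof. ∎
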